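# Graph Neural Networks Over-smooth at the Spectral Rate up to Twice Grothendieck's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Graph Convolutional Networks (GCNs) tend to make node representations indistinguishable. Oono & Suzuki (2020) bounded this over-smoothing by $\lambda^L\prod_l\|W_l\|$, where $\lambda$ comes from the graph spectrum and $W_1,\dots,W_L$ are the weights. We investigate how far the weight factor can be lowered.

Rescaling the hidden channels lowers it to a value $\hat s$ given by a semidefinite program. We prove that, for every weight sequence, a ReLU GCN on a regular graph attains $\hat s$ to any accuracy once layers with identity weights are inserted. Hence $\hat s$ is the least valid factor that is continuous and ignores identity layers and unused channels.

Without inserted layers, and on every graph, the worst-case factor is below $\hat s$ by at most $2K$ per layer, where $K$ is Grothendieck's constant. The constant $2K$ is optimal.

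Finally, the Lipschitz constant of the graph-free network is not a valid factor. It can be arbitrarily small while the GCN almost attains the original bound, and with shared weights it can misjudge the over-smoothing threshold by a factor approaching $\sqrt2$.

## 1 Introduction

A Graph Convolutional Network (GCN) (Kipf & Welling, 2017) alternates averaging over neighbors with a node-wise neural network. When many layers are stacked, the representations of different nodes often become alike. This is called *over-smoothing* (Li et al., 2018).

Oono & Suzuki (2020) gave a quantitative explanation for ReLU networks. Let $d_{\mathcal M}$ be the distance to the subspace of fully smoothed signals, and let $\lambda$ be the largest modulus of a non-trivial eigenvalue of the propagation matrix. They proved

$$d_{\mathcal M}(X^{(L)})\le \Big(\prod_{l=1}^L\|W_l\|\Big)\,\lambda^L\,d_{\mathcal M}(X^{(0)}).\tag{1}$$

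They also gave one example in which the resulting threshold is strict and one in which it is not, and they left tighter bounds open.

The weight factor is the natural place to look for an improvement. For a linear GCN, the optimal factor is $\|W_1\cdots W_L\|$ on every graph. This is the Lipschitz constant of the network obtained by deleting the graph convolutions, and it can be far smaller than the product of norms. One may therefore expect a Lipschitz constant to govern ReLU networks as well.

In this paper, we show that this expectation is false and identify the quantity that replaces it. Since ReLU is positively homogeneous, hidden channels can be rescaled without changing the network. Minimizing the product in (1) over these rescalings gives a factor $\hat s$. We prove that little can be gained beyond this elementary step.

The reason is that a channel of a GCN is a vector indexed by the nodes. Without a graph, ReLU can only attenuate a perturbation of a channel. On a suitable graph, ReLU and convolution together can *rotate* a channel inside an eigenspace with almost no loss, and the biases select a separate rotation for each channel. These rotations undo the cancellations between consecutive weight matrices. Grothendieck's inequality then measures the advantage of rotation over attenuation.

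Our contributions are as follows:

- We prove that $\hat s$ is asymptotically attained for every weight sequence after identity layers are inserted (Theorem 1). This characterizes $\hat s$ as the optimal factor in (1) within a natural class (Corollary 1).
- We prove that, for every graph and all weights, the bound with $\hat s$ is loose by at most $2K$ per layer, regardless of the width. The constant cannot be reduced (Theorems 2 and 3).
- We construct GCNs that resist over-smoothing although every Jacobian of the graph-free network predicts it (Corollary 2 and Theorem 4).

## 2 Related Work

**Over-smoothing Bounds.** The closest work is Oono & Suzuki (2020). Cai & Wang (2020) obtained a similar estimate for the Dirichlet energy. Wu et al. (2023) treated attention networks, assuming that products of the entrywise absolute values of the weights stay bounded. Roth & Liebig (2023) and Zhang et al. (2025) studied rank collapse, with theorems for linear networks or non-negative weights.

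In the converse direction, Miao et al. (2019) proved information preservation for parametric ReLU under a condition on the smallest singular values. Epping et al. (2024) found a non-over-smoothing phase for wide random networks. Zhu et al. (2026) analyzed small deviations from synchronized states, in the manner of Pecora & Carroll (1998). Our bounds are global, two-sided, and valid for arbitrary weights.

**Lipschitz Constants of Neural Networks.** Scaman & Virmaux (2018) bounded the Lipschitz constant by maximizing the Jacobian over activation patterns. This maximum is our constant $\theta$. Fazlyab et al. (2019) introduced semidefinite bounds. Wang et al. (2022) used Grothendieck inequalities to prove approximation guarantees for networks with one hidden layer. Theorem 2 gives a width-independent guarantee at every depth. The rescaling symmetry of ReLU networks is standard (see, e.g., Neyshabur et al., 2015).

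**Origins of the Techniques.** Diagonal scaling is the classical upper bound for the structured singular value (Doyle, 1982). It is exact for time-varying operator perturbations (Megretski & Treil, 1993; Shamma, 1994), and Proposition 2 is a finite-depth form of that duality. The one-layer step in Theorem 2 is the lattice form of Grothendieck's inequality due to Krivine (1974).

Rotating a vector by many nearby projections is the idea behind quantum Zeno dragging (Aharonov & Vardi, 1980). Theorem 4 uses the matrix of the Bell inequality of Clauser et al. (1969). To our knowledge, the realization of these effects by a GCN on one undirected graph is new, as is the sharp constant $2K$.

## 3 Problem Setting and Main Result

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\sigma$ for the entrywise ReLU. Vectors indexed by channels are row vectors.

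Grothendieck's constant $K$ is the least number such that

$$\sum_{i,j}A_{ij}\langle u_i,v_j\rangle\le K\max_{\xi_i,\zeta_j\in\{\pm1\}}\sum_{i,j}A_{ij}\xi_i\zeta_j\tag{2}$$

for every real square matrix $A$ and all unit vectors $u_i,v_j$ in a Euclidean space. It satisfies $1.67<K<1.79$ (see Pisier, 2012).

### 3.2 Dynamical System

Let $G$ be a simple undirected graph with $N$ nodes. Let $\tilde A$ and $\tilde D$ be its adjacency and degree matrices after adding self-loops. Set $P:=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ and $e:=\tilde D^{1/2}\mathbf 1$.

Let $U:=\ker(I-P)$ and $\lambda:=\|P|_{U^\perp}\|<1$. We assume $\lambda>0$. For width $C$, let $\mathcal M:=U\otimes\mathbb R^C$. We write $X^\perp$ for the projection of $X$ onto $\mathcal M^\perp$, so that $d_{\mathcal M}(X)=\|X^\perp\|_{\mathrm F}$.

Given $C\times C$ weights $\mathbf W=(W_1,\dots,W_L)$ and biases $b_l\in\mathbb R^C$, we consider

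$$X^{(l)}:=\sigma\big(PX^{(l-1)}W_l+e\,b_l\big).\tag{3}$$

On a regular graph, $e\,b_l$ is an ordinary bias. On a general graph, the substitution $X\mapsto\tilde D^{-1/2}X$ turns (3) into a mean-aggregation network with an ordinary bias. Section 4 transfers our results to networks without biases.

The optimal weight factor on $G$ is

$$\kappa_G(\mathbf W):=\sup\frac{d_{\mathcal M}(X^{(L)})}{\lambda^L\,d_{\mathcal M}(X^{(0)})},$$

where the supremum is over all inputs $X^{(0)}\notin\mathcal M$ and all biases. We compare it with three graph-independent quantities:

$$
\begin{aligned}
s(\mathbf W)&:=\prod_{l=1}^L\|W_l\|,\\
\hat s(\mathbf W)&:=\inf\prod_{l=1}^L\|T_{l-1}^{-1}W_lT_l\|,\\
\theta(\mathbf W)&:=\max\|W_1D_1W_2\cdots D_{L-1}W_L\|.
\end{aligned}
$$

The infimum is over positive diagonal matrices with $T_0=T_L=I$. The maximum is over diagonal matrices with entries in $\{0,1\}$, or equivalently, by convexity, in $[0,1]$. Thus $\theta$ is the largest Lipschitz constant of the graph-free network over all choices of biases.

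**Proposition 1.** *For every graph and all weights, $\theta\le\kappa_G\le\hat s\le s$.*

The next proposition describes $\hat s$ as the gain of a linear network whose channels are vectors that may be rotated separately between layers.

**Proposition 2.** *Let $m\ge C$. Then $\hat s(\mathbf W)$ is the maximum of $\|Y_{L-1}W_L\|_{\mathrm F}$ over $Y_0,\dots,Y_{L-1}\in\mathbb R^{m\times C}$ such that $\|Y_0\|_{\mathrm F}=1$ and, for $1\le l<L$, each column of $Y_l$ has the same length as the corresponding column of $Y_{l-1}W_l$. Moreover, $\hat s^2$ is the value of a semidefinite program of size polynomial in $C$ and $L$.*

See Appendix A for both proofs. By the triangle inequality, Proposition 2 implies $\hat s\le\big\||W_1|\cdots|W_L|\big\|$, with absolute values taken entrywise. In particular, non-negative weights satisfy $\kappa_G=\|W_1\cdots W_L\|$ on every graph.

### 3.3 Main Result

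Let $\mathbf W^{[n]}$ be the sequence obtained by inserting $n$ identity matrices between each two consecutive weights. The inserted layers still perform convolution, bias addition, and ReLU. Insertion changes none of $s$, $\hat s$, and $\theta$.

**Theorem 1.** *Fix $C$, $L$, $\varepsilon>0$, and a rational $\lambda\in(0,1)$. There are a connected regular graph $G$ with this value of $\lambda$ and an integer $n$ such that all weights of width $C$ and depth $L$ satisfy*

$$\hat s(\mathbf W)-\varepsilon\,s(\mathbf W)\le\kappa_G(\mathbf W^{[n]})\le\hat s(\mathbf W).$$

The proof builds an eigenspace whose members take very large values on a hierarchy of small node sets. A bias selects one level of the hierarchy. Clipping at that level and then convolving acts as a weak projection inside the eigenspace, and many such projections produce the rotations of Proposition 2. See Appendices B and C.

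Our second theorem limits the gain available on any graph, without inserted layers.

**Theorem 2.** *All weights satisfy $\hat s\le2^{L-1}K^L\theta$. Hence, on every graph,*

$$(2K)^{-L}\,\hat s(\mathbf W)\le\kappa_G(\mathbf W)\le\hat s(\mathbf W).$$

*Conversely, for every $0<K'<K$ there is a matrix $W$ such that the constant sequences of length $L$ satisfy $\hat s(W,\dots,W)\ge(2K')^L$, while $\theta(W,\dots,W)$ is bounded in $L$.*

See Appendix D for the proof. Together, the two theorems show that $2K$ is the exact worst-case factor, per non-inserted layer, by which a GCN can exceed the prediction of its graph-free Lipschitz constant.

## 4 Application to Bias-free GCN

We now return to the bias-free model of (1). Let $F$ assign a number to every weight sequence, continuously in the weights. We say that:

- $F$ is *valid on $G$* if every bias-free GCN on $G$ satisfies $d_{\mathcal M}(X^{(L)})\le F(\mathbf W)\lambda^Ld_{\mathcal M}(X^{(0)})$ for all inputs;
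- $F$ *ignores unused channels* if appending a zero row and column to all weights leaves it unchanged;
- $F$ *ignores identity layers* if $F(\mathbf W^{[n]})=F(\mathbf W)$ for all $n$.

The quantities $s$, $\hat s$, $\theta$, $\|W_1\cdots W_L\|$, and $\big\||W_1|\cdots|W_L|\big\|$ are all continuous and have the last two properties.

**Corollary 1.** *Suppose that $F$ ignores unused channels.*

1. *If $F$ is valid on even one graph, then $F\ge(2K)^{-L}\hat s$.*
2. *If $F$ also ignores identity layers and is valid on all connected regular graphs with some fixed rational $\lambda\in(0,1)$, then $F\ge\hat s$.*

Thus $\hat s$ is the least factor in the second class. In particular, $\theta$ is not valid, and its failure can be as large as (1) permits.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ and rational $\lambda\in(0,1)$, there are a connected regular graph with this $\lambda$, a bias-free GCN of width three, and an input such that $\|W_l\|=1$ for all $l$ and*

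$$\theta(\mathbf W)\le\varepsilon,\qquad d_{\mathcal M}(X^{(L)})\ge(1-\varepsilon)\lambda^Ld_{\mathcal M}(X^{(0)})>0.$$

Appendix E proves both corollaries.

## 5 Asymptotic Behavior of GCN with Shared Weights

Suppose that all layers share one matrix $W$, while the biases may depend on the layer. No identity layers are inserted in this section. Define

$$
\begin{aligned}
\rho_G(W)&:=\lambda\lim_{L\to\infty}\kappa_G(W,\dots,W)^{1/L},\\
\theta_\infty(W)&:=\lim_{L\to\infty}\theta(W,\dots,W)^{1/L},\\
\hat s_\infty(W)&:=\inf_{T>0\text{ diagonal}}\|T^{-1}WT\|.
\end{aligned}
$$

The limits exist by submultiplicativity. The GCN over-smooths exponentially, uniformly over inputs and biases, exactly when $\rho_G(W)<1$.

**Theorem 3.** *For every graph $G$ and every matrix $W$,*

$$\frac{1}{2K}\,\hat s_\infty(W)\lambda\le\theta_\infty(W)\lambda\le\rho_G(W)\le\hat s_\infty(W)\lambda.$$

*Over all $G$ and all $W$ with $\hat s_\infty(W)>0$, the ratio $\rho_G(W)/(\hat s_\infty(W)\lambda)$ has maximum $1$ and infimum $1/(2K)$.*

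Uniform over-smoothing therefore holds when $\hat s_\infty\lambda<1$ and fails when $\hat s_\infty\lambda\ge2K$. Neither endpoint can be moved. See Appendix F for the proof.

The quantity $\theta_\infty\lambda$ bounds the growth of perturbations orthogonal to $\mathcal M$ whenever all nodes share an activation pattern. The next theorem shows that it does not determine the threshold.

**Theorem 4.** *For every $\varepsilon>0$, there are a connected regular graph, a matrix $W\in\mathbb R^{8\times8}$, and a bias $b$ such that*

$$\theta_\infty(W)\lambda\le\frac1{\sqrt2}+\varepsilon,$$

*but $X\mapsto\sigma(PXW+e\,b)$ has a fixed point outside $\mathcal M$.*

See Appendix G for the construction.

## 6 Discussion

**Weight Normalization.** Oono & Suzuki (2020) proposed keeping $\|W\|$ above $\lambda^{-1}$. This alone gives no guarantee, because rescaling the channels can enlarge $\|W\|$ without changing $\rho_G$. Theorem 3 shows that $\hat s_\infty(W)$ locates the worst-case threshold within a factor of $3.58$, at every width and on every graph.

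**Role of Identity Layers.** They cannot be omitted from Theorem 1. Consider

$$W_*:=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

We have $\hat s(W_*,W_*)=1$ (Appendix E). However, $t\mapsto\sigma(t+b)-\sigma(t+b')$ is $1$-Lipschitz, which gives $\kappa_G(W_*,W_*)=1/2$ on every graph.

We do not determine $\sup_G\kappa_G$ exactly without insertion. Likewise, Theorems 3 and 4 only place the least constant $c$ for which $\rho_G\le c\,\theta_\infty\lambda$ always holds in the interval $[\sqrt2,2K]$.

**Limitations of Worst-case Analysis.** Our lower bounds choose the inputs and biases, so they do not describe typical initializations or the outcome of training. The graph and the number of inserted layers in Theorem 1 are very large. Better factors may exist on restricted graph families, within the limit set by Theorem 2.

## 7 Conclusion

We studied the optimal dependence of over-smoothing on the weights of a GCN. The product of spectral norms, minimized over channel rescalings, is the least valid continuous factor that ignores identity layers and unused channels. Any further improvement is limited to twice Grothendieck's constant per layer, and this constant is sharp. The Lipschitz constant of the graph-free network, which is exact for linear GCNs, does not bound ReLU GCNs.

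## A Proof of Propositions 1 and 2

We use Lemmas 1–3 of Oono & Suzuki (2020). Let $U'$ be a $P$-invariant subspace with a non-negative orthonormal basis, and let $\mathcal M':=U'\otimes\mathbb R^C$. Then

$$
\begin{aligned}
d_{\mathcal M'}(PX)&\le\|P|_{U'^\perp}\|\,d_{\mathcal M'}(X),\\
d_{\mathcal M'}(XW)&\le\|W\|\,d_{\mathcal M'}(X),\\
d_{\mathcal M'}(\sigma(X))&\le d_{\mathcal M'}(X).
\end{aligned}\tag{4}
$$

This applies to $U$, which is spanned by the restrictions of $e$ to the connected components.

*Proof of Proposition 1.* Adding $e\,b_l\in\mathcal M$ does not change $d_{\mathcal M}$, so (4) gives $\kappa_G\le s$. The signals $X^{(l)}T_l$ obey (3) with weights $T_{l-1}^{-1}W_lT_l$ and biases $b_lT_l$. The input and output are unchanged, so $\kappa_G\le\hat s$. Taking $T_l=I$ gives $\hat s\le s$.

For the lower bound, fix $0/1$ diagonal matrices $D_1,\dots,D_{L-1}$ and let $D_L=I$. Take $X^{(0)}=vy$, where $v\in U^\perp$ is a unit eigenvector with eigenvalue $\pm\lambda$ and $y$ is a unit row vector. Since $e>0$, biases of sufficiently large modulus give

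$$X^{(l)}=(PX^{(l-1)}W_l+e\,b_l)D_l.$$

Thus $d_{\mathcal M}(X^{(L)})=\lambda^L\|yW_1D_1\cdots W_L\|$. Maximizing over $y$ and the $D_l$ gives $\kappa_G\ge\theta$. ∎

*Proof of Proposition 2.* Put $\Sigma_l=Y_l^\top Y_l$. Since $m\ge C$, the square of the stated maximum is the value of the program

$$
\begin{aligned}
\text{maximize}\quad&\operatorname{tr}(W_L^\top\Sigma_{L-1}W_L)\\
\text{subject to}\quad&\Sigma_0,\dots,\Sigma_{L-1}\succeq0,\quad\operatorname{tr}\Sigma_0=1,\\
&\operatorname{diag}\Sigma_l=\operatorname{diag}(W_l^\top\Sigma_{l-1}W_l)\quad(1\le l<L).
\end{aligned}
$$

Introduce a scalar multiplier $t$ and diagonal multipliers $\Lambda_1,\dots,\Lambda_{L-1}$. With $\Lambda_0:=tI$ and $\Lambda_L:=I$, the Lagrangian is

$$t+\sum_{l=1}^L\operatorname{tr}\big[\Sigma_{l-1}(W_l\Lambda_lW_l^\top-\Lambda_{l-1})\big].$$

The dual program minimizes $t$ subject to $W_l\Lambda_lW_l^\top\preceq\Lambda_{l-1}$ for all $l$. It is strictly feasible, as we can choose $\Lambda_{L-1},\dots,\Lambda_0$ successively large. By Slater's theorem, the two values agree and the maximum is attained.

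Strictly feasible dual points approach the dual value and have $\Lambda_l\succ0$. For such a point, taking $T_l=\Lambda_l^{1/2}$ for $0<l<L$ shows $\hat s\le\sqrt t$. Conversely, any choice of the $T_l$ gives the feasible point

$$\Lambda_l=T_l^2\prod_{k>l}\|T_{k-1}^{-1}W_kT_k\|^2.$$

Hence the dual value is $\hat s^2$. ∎

Proposition 2 shows that $\hat s$ ignores identity layers and unused channels. It also expresses $\hat s$ as a maximum over a fixed compact set, namely the choices of $Y_0$ and of one orthogonal matrix per channel and layer. Hence $\hat s$ is continuous.

## B Realization of Markov Chains by Regular Graphs

**Lemma 1.** *Let $P_0$ be a stochastic matrix with positive rational entries, reversible with respect to a positive rational distribution $\pi$, and let $\beta\in(0,1)$. There is a connected regular simple graph, partitioned into cells of relative sizes $\pi_u$, such that $P$ acts as $P_0$ on signals constant on each cell and has norm at most $\beta$ on their orthogonal complement.*

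*Proof.* Choose $N_0$ so that all $N_0\pi_u$ are integers, and split each state $u$ into $N_0\pi_u$ copies. For copies $u',v'$ of $u,v$, set

$$P_1(u',v'):=\frac{P_0(u,v)}{N_0\pi_v}.$$

This matrix is symmetric and stochastic. It acts as $P_0$ on functions constant on the copies of each state, and it vanishes on their orthogonal complement.

Choose a large integer $\Delta$ such that all $n_{ij}:=\Delta P_1(i,j)$ are integers of size at least four.

We use Friedman's theorem (Friedman, 2008; Bordenave, 2020). For fixed $d\ge3$, a random simple $d$-regular graph on $M$ nodes has all non-trivial adjacency eigenvalues of modulus at most $2\sqrt{d-1}+1$, with probability tending to one as $M\to\infty$ through even integers. Fix one large even $M$ and such an adjacency matrix $A_d$ for each $3\le d\le\Delta$.

Let $\tilde A$ have $(i,j)$ block $A_{n_{ij}}$ for $i\ne j$, and $(i,i)$ block $I+A_{n_{ii}-1}$. It is a symmetric $0/1$ matrix with unit diagonal and row sums $\Delta$. It is therefore the augmented adjacency matrix of a regular simple graph, and $P=\tilde A/\Delta$.

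On signals constant on each block, $P$ acts as $P_1$. On signals summing to zero on each block, its norm is at most $(1+3N_0\sqrt\Delta)/\Delta$, which is at most $\beta$ for large $\Delta$. The eigenvalue $1$ is simple, so the graph is connected. ∎

## C Proof of Theorem 1

On a connected regular graph, $U$ consists of the constant vectors. Put $Q:=\lambda^{-1}P|_{U^\perp}$ and $\tilde X^{(l)}:=\lambda^{-l}(X^{(l)})^\perp$. By positive homogeneity, (3) becomes

$$\tilde X^{(l)}=\sigma\big(Q\tilde X^{(l-1)}W_l+\mathbf 1\tilde b_l\big)^\perp.\tag{5}$$

Here $\tilde b_l$ absorbs the bias and the mean of the preceding layer. Every sequence $(\tilde b_l)$ arises from some sequence $(b_l)$. For fixed $\tilde b_l$, the map (5) is $\|W_l\|$-Lipschitz.

With identity weights, the channels evolve separately under the maps $\Phi_b(x):=\sigma(Qx+b\mathbf 1)^\perp$.

**Lemma 2.** *Let $m\ge2$ and $\eta>0$, and let $\lambda\in(0,1)$ be rational. There are a connected regular graph with this $\lambda$, an $m$-dimensional eigenspace $\mathcal S$ of $P$ with eigenvalue $\lambda$, and an integer $n$ with the following property. For all $x,y\in\mathcal S$ with $\|x\|=\|y\|$, some $b_1,\dots,b_n\in\mathbb R$ satisfy*

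$$\|\Phi_{b_n}\circ\cdots\circ\Phi_{b_1}(x)-y\|\le\eta\|x\|.$$

*Proof.* By homogeneity, it suffices to treat signals of mean square one. We use the root-mean-square norm for signals throughout this proof.

*Step 1: Rotations from projections.* Let $a,a'\in\mathbb R^m$ be unit vectors at angle $\varphi\le\pi$. Divide a great-circle arc between them into $r$ equal parts, with division points $a=a_0,\dots,a_r=a'$. If $v$ is a unit vector in the plane of the arc and orthogonal to $a_i$, then

$$(I-vv^\top)a_{i-1}=\cos(\varphi/r)\,a_i.$$

The product of these $r$ projections sends $a$ to $\cos^r(\varphi/r)\,a'$, which tends to $a'$ as $r\to\infty$.

Apply this to a sufficiently fine finite net of pairs $(a,a')$. Since projections are contractions, we obtain unit vectors $v_1,\dots,v_J$ such that any unit $a$ can be sent within $\eta/4$ of any unit $a'$ by a product of at most $J$ of the projections $I-v_jv_j^\top$.

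*Step 2: Projections from ReLU.* Let $q\ge\max(3,2m)$ be an integer, and set

$$\Gamma:=2\sum_{j=1}^Jq^{-j}v_jv_j^\top\preceq I,\qquad p:=2\sum_{j=1}^Jq^{-3j-2}\le\frac12.$$

Define a random vector $\psi\in\mathbb R^m$ on a probability space with $2J+2m$ states as follows.

- For each $j$, it takes each of the values $\pm q^{j+1}v_j$ with probability $q^{-3j-2}$.
- For each column $w$ of $\sqrt{m/(1-p)}\,(I-\Gamma)^{1/2}$, it takes each of the values $\pm w$ with probability $(1-p)/(2m)$. These values have norm at most $q$.

All probabilities are rational, $\mathbb E\psi=0$, and $\mathbb E\psi\psi^\top=I$. Hence $a\mapsto\langle a,\psi\rangle$ is an isometry onto a space $\mathcal S$ of mean-zero functions. Let $\Pi$ be the orthogonal projection onto $\mathcal S$.

In the coordinate $a$, the map $x\mapsto\Pi\sigma(x+b)$ is

$$\Psi_b(a):=\mathbb E\big[\psi\,\sigma(\langle a,\psi\rangle+b)\big]=a+\mathbb E\big[\psi\,\sigma(-\langle a,\psi\rangle-b)\big].$$

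It is $1$-Lipschitz and fixes $0$, so it preserves the unit ball.

Take $b=q^j$ and $\|a\|\le1$. States with $\|\psi\|\le q^j$ do not contribute to the last expectation. Writing $h_\tau(t):=\sigma(t-\tau)-\sigma(-t-\tau)$, we get

$$\Psi_{q^j}(a)=a-\sum_{i\ge j}q^{-i}\,h_{q^{j-i-1}}(\langle a,v_i\rangle)\,v_i.$$

Since $|h_\tau(t)-t|\le\tau$ and $|h_\tau(t)|\le|t|$,

$$\big\|\Psi_{q^j}(a)-(I-q^{-j}v_jv_j^\top)a\big\|\le q^{-j-1}+\sum_{i>j}q^{-i}\le3q^{-j-1}.$$

Iterate $\Psi_{q^j}$ exactly $k_j:=\lceil q^j\log q\rceil$ times. On the unit ball, the result differs from $I-v_jv_j^\top$ by at most

$$3k_jq^{-j-1}+(1-q^{-j})^{k_j}\le\frac{3\log q+4}{q}.$$

Choose $q$ so that this is at most $\eta/(4J)$. Together with Step 1, we obtain a finite family of bias sequences with the following property. For all unit $x,y\in\mathcal S$, one of these sequences, applied through the maps $\Pi\sigma(\cdot+b)$, sends $x$ within $\eta/2$ of $y$.

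*Step 3: The graph.* For this finite family, the worst error over unit $x,y\in\mathcal S$ depends continuously on $\mathcal S$. Rational subspaces are dense among the $m$-dimensional spaces of mean-zero functions. We may therefore perturb $\mathcal S$ so that $\Pi$ has rational entries and the error is at most $3\eta/4$.

A sufficiently large bias makes $\Pi\sigma(\cdot+b)$ the identity on the unit ball of $\mathcal S$. Appending such biases, we may assume that all sequences have the same length $k$.

Let $\Pi_0$ be the projection onto constants, and define

$$P_0:=\lambda I+(1-\lambda)\Pi_0-\gamma(I-\Pi_0-\Pi).$$

For sufficiently small rational $\gamma\in(0,\lambda)$, this is a reversible stochastic matrix with positive rational entries. Its eigenvalues are $1$ on constants, $\lambda$ on $\mathcal S$, and $\lambda-\gamma$ on the remaining subspace.

Apply Lemma 1 with $\beta=\lambda/2$, and identify $\mathcal S$ with the corresponding signals on the graph. The graph has the prescribed $\lambda$, and $Q^t\to\Pi$ on $U^\perp$. Fix $t$ with $\|Q^t-\Pi\|\le\eta/(4k)$.

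*Step 4: The biases.* A sufficiently large bias makes $\Phi_b$ act as $Q$ on the current signal. Let $c_1,\dots,c_k$ be the sequence selected for $x,y$. Run $k$ blocks of $t$ layers, with bias $c_i$ in the last layer of block $i$ and large biases elsewhere. Then run $t$ more layers with large biases.

The output is $z_k$, where

$$z_0=x,\qquad z_i=Q^t\,\sigma(z_{i-1}+c_i\mathbf 1)^\perp.$$

By (4), each $\sigma(z_{i-1}+c_i\mathbf 1)^\perp$ has norm at most one. Replacing $Q^t$ by $\Pi$ therefore changes each step by at most $\eta/(4k)$. The resulting maps are $1$-Lipschitz, so $\|z_k-y\|\le\eta$. This proves the lemma with $n=(k+1)t$. ∎

*Proof of Theorem 1.* The upper bound follows from Proposition 1 and $\hat s(\mathbf W^{[n]})=\hat s(\mathbf W)$.

For the lower bound, apply Lemma 2 with $m=\max(C,2)$ and $\eta=\varepsilon/L$. Take maximizers $Y_0,\dots,Y_{L-1}$ from Proposition 2 and place their columns isometrically in $\mathcal S$. Use $Y_0$ as the input.

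We choose the biases in (5) along this ideal trajectory. At the layer with weight $W_l$, a large bias sends $Y_{l-1}$ to $Y_{l-1}W_l$. For $l<L$, apply Lemma 2 separately to each channel. The next $n$ layers then send $Y_{l-1}W_l$ to a point whose distance from $Y_l$ is at most

$$\eta\|Y_{l-1}W_l\|_{\mathrm F}\le\eta\prod_{k\le l}\|W_k\|.$$

The later layers amplify this error by at most $\prod_{k>l}\|W_k\|$. Hence the actual output of (5) is within $L\eta\,s(\mathbf W)$ of $Y_{L-1}W_L$, whose norm is $\hat s(\mathbf W)$. ∎

## D Proof of Theorem 2

**The inequality.** Let $S,S'$ range over diagonal sign matrices. Define seminorms on row vectors by

$$\nu_L(y):=\|y\|,\qquad\nu_{l-1}(y):=\max_S\nu_l(ySW_l).$$

Each is invariant under sign changes of the coordinates.

Take maximizers from Proposition 2 and put $Y_L:=Y_{L-1}W_L$. Let $r_l$ be the row vector of column lengths of $Y_l$. We claim that

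$$\nu_l(r_l)\le K\,\nu_{l-1}(r_{l-1}).\tag{6}$$

Write column $i$ of $Y_{l-1}$ as $r_{l-1,i}u_i$ and column $j$ of $Y_{l-1}W_l$ as $r_{l,j}v_j$, with unit vectors $u_i,v_j$. By the Hahn–Banach theorem, there is a vector $f$ with $\langle f,r_l\rangle=\nu_l(r_l)$ and $\langle f,y\rangle\le\nu_l(y)$ for all $y$. By (2),

$$
\begin{aligned}
\nu_l(r_l)&=\sum_{i,j}r_{l-1,i}(W_l)_{ij}f_j\langle u_i,v_j\rangle\\
&\le K\max_{S,S'}\langle f,r_{l-1}SW_lS'\rangle\\
&\le K\,\nu_{l-1}(r_{l-1}).
\end{aligned}
$$

This proves (6). Since $\|r_0\|=1$ and $\|r_L\|=\hat s$, iteration gives

$$\hat s\le K^L\max_{S_1,\dots,S_{L-1}}\|W_1S_1W_2\cdots S_{L-1}W_L\|.$$

Each sign matrix is a difference of two $0/1$ diagonal matrices. Expanding the product bounds the last maximum by $2^{L-1}\theta$. The estimate for $\kappa_G$ now follows from Proposition 1.

**Sharpness.** Let $A\in\mathbb R^{n\times n}$ be normalized so that the maximum over signs in (2) equals one. Equivalently, $A$ has norm one from $\ell_\infty$ to $\ell_1$. Fix arbitrary signs $\tau_{ij}$.

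Use $2n^2$ channels indexed by $(i,j,\epsilon)$, where $1\le i,j\le n$ and $\epsilon=\pm1$. Define matrices $E$ and $R$ by

$$(fE)_{ij\epsilon}:=\epsilon f_j,\qquad(yR)_k:=\sum_{i,j,\epsilon}y_{ij\epsilon}\,\tau_{ij}A_{ik},\tag{7}$$

and set $W_A:=RE$.

**Lemma 3.** *The quantity $\theta(W_A,\dots,W_A)$ is bounded in the depth.*

*Proof.* For a diagonal matrix $D$ with entries in $[0,1]$, we have $fEDR=wA$, where

$$w_i=\sum_j\tau_{ij}(D_{ij+}-D_{ij-})f_j.$$

Thus $\|fEDR\|_1\le\|w\|_\infty\le\|f\|_1$. Every product in the definition of $\theta$ has the form $R(ED_1R)\cdots(ED_{L-1}R)E$, so these products are uniformly bounded. ∎

Given $K'<K$, the definition of $K$ provides such a matrix $A$ and unit vectors $u_1,\dots,u_n\in\mathbb R^n$ for which

$$K'':=\sum_j\|z_j\|>K',\qquad z_j:=\sum_iA_{ij}u_i.$$

Let $Y$ have columns $Y_{ij\epsilon}:=\tau_{ij}\|z_j\|u_i$. Column $k$ of $YR$ is $2K''z_k$. Hence every column of $YW_A$ is exactly $2K''$ times as long as the corresponding column of $Y$.

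After appending zero rows, the matrices $Y_l:=(2K'')^lY/\|Y\|_{\mathrm F}$ are feasible in Proposition 2. Therefore $\hat s(W_A,\dots,W_A)\ge(2K'')^L$. Lemma 3 completes the proof. ∎

## E Proof of Corollaries 1 and 2

We first simulate the biases with one extra channel. Given a trajectory of (3) and $\delta>0$, consider the bias-free GCN with input $(X^{(0)},\delta^{-L}e)$ and weights

$$W_l':=\begin{pmatrix}W_l&0\\\delta^{L-l+1}b_l&\delta\end{pmatrix}.\tag{8}$$

Since $Pe=e>0$, its state at layer $l$ is $(X^{(l)},\delta^{l-L}e)$. This state has the same distance to the smooth subspace as $X^{(l)}$. Moreover, $W_l'\to W_l\oplus0$ as $\delta\to0$.

*Proof of Corollary 1.* Suppose that $F$ is valid on $G$. Apply its bound to (8) and let $\delta\to0$. Since $F$ is continuous and ignores unused channels, we obtain $F\ge\kappa_G$. Theorem 2 gives the first claim.

For the second, take $G$ and $n$ from Theorem 1. Then

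$$F(\mathbf W)=F(\mathbf W^{[n]})\ge\kappa_G(\mathbf W^{[n]})\ge\hat s(\mathbf W)-\varepsilon s(\mathbf W).$$

Letting $\varepsilon\to0$ proves the claim. ∎

*Proof of Corollary 2.* The matrix $W_*$ of Section 6 has norm one and satisfies

$$W_*DW_*=\tfrac12(D_{11}-D_{22})W_*$$

for diagonal $D$. Thus $k$ copies of it have $\theta=2^{1-k}$. For any column vector $u$, we have $(u,-u)W_*=(u,u)$, so Proposition 2 gives $\hat s=1$.

Choose $k$ with $2^{1-k}<\varepsilon$. Theorem 1 gives a graph, inserted identity layers, biases, and an input whose normalized gain exceeds $1-\varepsilon/2$. Apply (8) to this network and divide each $W_l'$ by its norm.

As $\delta\to0$, these norms tend to one and $\theta$ tends to $2^{1-k}$. By homogeneity, the division multiplies the output by a scalar tending to one. A sufficiently small $\delta$ therefore gives all the stated properties. ∎

## F Proof of Theorem 3

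**Lemma 4.** *We have $\lim_{L\to\infty}\hat s(W,\dots,W)^{1/L}=\hat s_\infty(W)$.*

*Proof.* We may assume $W\ne0$. Taking $T_l=T$ for $0<l<L$ gives

$$\hat s(W,\dots,W)\le\|T\|\,\|T^{-1}\|\,\|T^{-1}WT\|^L.$$

Hence the upper limit is at most $\hat s_\infty(W)$.

Conversely, suppose that $r^L>\hat s(W,\dots,W)$, and choose scalings whose product of norms is below $r^L$. Multiplying $T_1,\dots,T_{L-1}$ by positive scalars, we can make all $L$ factors equal. Then $WT_l^2W^\top\preceq r^2T_{l-1}^2$ for every $l$.

Put $T^2:=\sum_{l=1}^LT_l^2$. Since $T_0=T_L$, summing these inequalities gives $WT^2W^\top\preceq r^2T^2$. Thus $\hat s_\infty(W)\le r$. ∎

The inequalities of Theorem 3 follow by taking $L$-th roots in Proposition 1 and Theorem 2. The matrix $W=I$ attains the ratio $1$.

For the infimum, take $W=W_A$ from Appendix D, so that $\hat s_\infty(W)\ge2K'$. Let $c\ge1$ bound $\theta(W,\dots,W)$ at all depths. Let $G$ be the complete bipartite graph with $k$ nodes on each side, where $k\ge\max(3,4\|W\|)$. Then $\lambda=(k-1)/(k+1)\ge1/2$.

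Let $U'$ be spanned by the indicators of the two sides. On $U'^\perp$, the matrix $P$ equals $I/(k+1)$. Write $Z^{(l)}$ for the pre-activation at layer $l$, and put $d:=d_{\mathcal M}(X^{(0)})$. By (4),

$$d_{\mathcal M'}(X^{(l)})\le d_{\mathcal M'}(Z^{(l)})\le\Big(\frac{\|W\|}{k+1}\Big)^ld\le(\lambda/2)^ld.\tag{9}$$

Let $\mu(X)$ be the difference between the averages of $X$ over the two sides. Then

$$d_{\mathcal M}(X)^2=d_{\mathcal M'}(X)^2+\frac k2\|\mu(X)\|^2.\tag{10}$$

In particular, $\|\mu(X)\|\le d_{\mathcal M}(X)\le\|X\|_{\mathrm F}$. We also have $\mu(Z^{(l)})=-\lambda\,\mu(X^{(l-1)})W$.

Let $\bar Z^{(l)}$ be the projection of $Z^{(l)}$ onto $\mathcal M'$. It is constant on each side, so $\mu(\sigma(\bar Z^{(l)}))=\mu(Z^{(l)})D_l$ for some diagonal $D_l$ with entries in $[0,1]$. By (9),

$$\big\|\mu(X^{(l)})+\lambda\,\mu(X^{(l-1)})WD_l\big\|\le(\lambda/2)^ld.$$

Unrolling this recursion gives

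$$\|\mu(X^{(L)})\|\le c\sum_{l=0}^L\lambda^{L-l}(\lambda/2)^ld\le2c\lambda^Ld.$$

By (9) and (10), $\kappa_G(W,\dots,W)$ is bounded in $L$. Therefore

$$\rho_G(W)\le\lambda\le\frac{\hat s_\infty(W)\lambda}{2K'}.$$

Letting $K'\to K$ completes the proof. ∎

## G Proof of Theorem 4

**The graph.** Fix an integer $M\ge7$, and set

$$g:=2-\frac2M,\qquad\alpha:=\frac{M-2}{M^2},\qquad H:=\begin{pmatrix}1&\alpha\\M&-1\end{pmatrix}.$$

Then $\alpha M=g-1$ and $H^2=gI$. With $t:=(M-3)/M^3$, define a distribution on $\{0,1,2\}$ by

$$\pi_1:=\frac{\alpha-Mt}{\alpha-2t-Mt^2},\qquad\pi_2:=t\pi_1,\qquad\pi_0:=1-\pi_1-\pi_2.$$

The numerator of $\pi_1$ is $M^{-2}$, and its denominator is at least $(M-5)M^{-2}$. Thus all three probabilities are positive and rational. Their definition gives

$$\alpha\pi_1(1-\pi_1)+2\pi_1\pi_2=M\pi_2(1-\pi_2).\tag{11}$$

Use the coordinates $\partial x:=(x_1-x_0,\,x_2-x_0)^\top$ on mean-zero functions. In these coordinates, the inner product of $L^2(\pi)$ has the matrix

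$$V=\begin{pmatrix}\pi_1(1-\pi_1)&-\pi_1\pi_2\\-\pi_1\pi_2&\pi_2(1-\pi_2)\end{pmatrix}.$$

Equation (11) says that $VH$ is symmetric, so $H$ is self-adjoint for this inner product.

Let $P_0$ fix the constants and act as $rH$ on mean-zero functions. For small rational $r>0$, it is a reversible stochastic matrix with positive rational entries, and its non-trivial eigenvalues are $\pm r\sqrt g$. Lemma 1 with $\beta=r$ gives a regular graph with $\lambda=r\sqrt g$. We represent signals constant on its three cells by matrices with three rows.

**The network.** In (7), take

$$n=2,\qquad A=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\tau_{21}=-1,$$

with all other $\tau_{ij}=1$. This $A$ has norm one from $\ell_\infty$ to $\ell_1$. Set $W:=RE/(rg)$. By Lemma 3,

$$\theta_\infty(W)\lambda\le\frac{r\sqrt g}{rg}=\frac1{\sqrt g},$$

which is at most $1/\sqrt2+\varepsilon$ for large $M$.

**The fixed point.** Let $Z$ have the three rows $(0,0)$, $(1,g-1)$, and $(M,-M)$. Define $X:=\sigma(ZE+\mathbf 1c)$, where

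$$c_{12-}=-2,\qquad c_{21\pm}=\mp1,\qquad c_{22\pm}=\pm M,$$

and the other three entries of $c$ are zero. For a row $(f_1,f_2)$ of $Z$, the corresponding row of $XR$ is $wA$, with

$$w_1=|f_1|+\sigma(f_2)+\sigma(-f_2-2),\qquad w_2=-|f_1-1|+|f_2+M|.$$

On the three cells, $w$ equals

$$(0,\,M-1),\qquad(g,\,M-1+g),\qquad(gM,\,M-1-gM).$$

Consequently,

$$\partial(XR)=g\begin{pmatrix}1&0\\0&M\end{pmatrix},\qquad\partial(PXR)=rH\,\partial(XR)=rg\begin{pmatrix}1&g-1\\M&-M\end{pmatrix}=rg\,\partial Z.$$

Thus $PXR/(rg)=Z+\mathbf 1a$ for some row vector $a$, and $PXW=ZE+\mathbf 1aE$. Since the graph is regular, we can choose $b$ with $e\,b=\mathbf 1(c-aE)$. Then $\sigma(PXW+e\,b)=X$. Finally, $\partial(XR)\ne0$, so $X\notin\mathcal M$. ∎
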